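\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcounter{dummy}\numberwithin{dummy}{section}
\newtheorem{lemma}[dummy]{Lemma}
\newtheorem{definition}[dummy]{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\E}{\mathbb{E}}

\title{A Strict Width Hierarchy for $k$-SAT and NAE-$k$-SAT\\ under the Linear Witness Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $s_k$ be the infimum of all $c$ such that a polynomial-time algorithm solves every satisfiable $k$-SAT instance on $n$ variables with probability $\Omega(2^{-cn})$. Let $\sigma_k$ be the same exponent for the not-all-equal variant NAE-$k$-SAT. The Linear Witness Hypothesis (LWH), proposed after the refutation of the Exponential-Time Hypothesis, states that $s_3>0$. We separate these exponents without knowing their values. Our results are the following.
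\begin{itemize}
\item Under LWH, $s_3<s_4$ and $\sigma_3<\sigma_4$. More generally, $s_k<s_{2k-2}$ and $\sigma_k<\sigma_{2k-2}$ for all $k\ge3$.
\item Under LWH, $s_k<s_{k'}$ and $\sigma_k<\sigma_{k'+1}$ whenever $k\ge3$ and $k'\ge k+\sqrt{2k}+3$. Hence NAE-$k$-SAT lies strictly between $(k-O(\sqrt k))$-SAT and $(k+O(\sqrt k))$-SAT.
\item Both results come from unconditional reductions. For every $k\ge3$ and $\varepsilon>0$, one can remove $m=\Omega(n)$ variables from a satisfiable $k$-CNF in polynomial time, lengthen the clauses by fewer than $\sqrt{2k}+3$ literals, and preserve satisfiability with probability at least $2^{-\varepsilon m}$.
\end{itemize}
The main tool is a strengthening of the Sparsification Lemma. It produces linearly many variables, no two of which share a clause, at an arbitrarily small cost per variable. Whether $\sigma_k<s_k$, and whether $s_k<s_{k+1}$ for every $k\ge4$, remain open.
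\end{abstract}

\section{Introduction}\label{intro}

Liu \cite{Liu18} asks whether NAE-$k$-SAT is easier than $k$-SAT. As evidence, he gives a deterministic algorithm for NAE-$k$-SAT that beats the best deterministic $k$-SAT algorithm of the time. Hansen et al.\ \cite{HKZZ19} give similar evidence for randomized algorithms and $k=3$. Such results compare particular algorithms, and the next algorithm may erase the difference. To show that one problem is easier than another, we must turn \emph{every} algorithm for the second into an exponentially better algorithm for the first. This paper gives such transformations.

The measure of difficulty matters. Two preprints of October 2026 solve $k$-SAT in time $2^{o(n)}$ and so refute the Exponential-Time Hypothesis (ETH); see \cite{Gas26} for a proof and references. The running-time exponents of all our problems are therefore zero. However, branching algorithms, Sch\"oning's random walk \cite{Sch99} and PPSZ \cite{PPSZ05} have a stronger property: a single polynomial-time trial succeeds with probability $2^{-cn}$ for some $c<1$. The new algorithms are not known to improve this probability. Its optimal exponent, $s_k$ for $k$-SAT and $\sigma_k$ for NAE-$k$-SAT, is also the number of bits per variable needed to describe a solution to a polynomial-time decoder \cite{DNS16,Agg26}. The Linear Witness Hypothesis (LWH) \cite{Agg26,KKM26} asserts that $s_3>0$.

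Simple reductions give
\[
\sigma_3\le s_3\le\sigma_4\le s_4\le\sigma_5\le\cdots .
\]
The question is where this chain is strict. The closest earlier result is that of Impagliazzo and Paturi \cite{IP01}, who show that under ETH the running-time exponents of $k$-SAT increase infinitely often. Their reduction passes from width $k$ to a much larger width, which depends on the constant in the Sparsification Lemma. To our knowledge, widths $3$ and $4$ had not been separated in either measure.

We prove under LWH that $3$-SAT is strictly easier than $4$-SAT and that NAE-$3$-SAT is strictly easier than NAE-$4$-SAT. For general $k$, about $\sqrt{2k}$ more literals per clause always make the problem strictly harder. Fig.~\ref{table} gives some values.

\begin{figure}[t]
\centering
\caption{Widths $k'$ for which we prove a strict inequality, assuming LWH.}\label{table}
\renewcommand{\arraystretch}{1.2}
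\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$k$ & 3 & 4 & 5 & 8 & 32 & 200\\\hline
$s_k<s_{k'}$ & \textbf{4} & 6 & 8 & 13 & 41 & 221\\
$\sigma_k<\sigma_{k'}$ & \textbf{4} & 6 & 8 & 14 & 42 & 222\\\hline
\end{tabular}
\end{figure}

The plan is to trade width for variables. If no two of $m$ variables share a clause, resolution removes them all and leaves width at most $2k-2$. Sparsification provides such variables, but at too high a price. It costs $\varepsilon n$ guessed bits, its bound $D$ on the number of occurrences of a variable exceeds $1/\varepsilon$, and it guarantees only about $n/(kD)$ suitable variables. We would pay more than one bit per variable, while removing a variable saves only $s_{2k-2}$ bits, which may be a tiny constant.

Our first idea makes the price per variable arbitrarily small. We sparsify many times in a row and follow the \emph{critical} clauses of each variable, those in which it has the only true literal. These families move monotonically in a well-order, so at some step they stay the same for almost all variables. We pay for the cheap, dense formula before that step, but argue with the expensive, sparse formula after it.

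Our second idea replaces resolution. A variable can be predicted from the rest of a clause with a small advantage, and a randomized predictor achieves such an advantage with CNF and DNF width only $O(\sqrt k)$. A random code turns many small advantages into the saving of one whole variable. The intermediate values needed to evaluate the code are stored in variables that the formula already has.

Our results have three limitations. They do not settle Liu's question at equal widths. They separate consecutive widths only for $k=3$. Finally, the gaps between the exponents are positive constants, but extremely small ones.

In \S\ref{pre} we fix the notations, and in \S\ref{related} we review earlier work and adapt it to our setting. The strengthened sparsification is Theorem~\ref{thm:sep} in \S\ref{sec:sep}. In \S\ref{sec:shrink} we give the two reductions (Theorems~\ref{thm:elim} and~\ref{thm:enc}) and deduce the hierarchy (Theorem~\ref{thm:main}).

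\section{Notations}\label{pre}

A \emph{clause} is a set of literals on distinct variables. A \emph{$k$-instance} is a set of clauses of size at most $k$ over a declared set of $n$ variables, some of which may be unused. A \emph{solution} makes a literal true in every clause. An \emph{NAE-solution} is a solution whose complement is also a solution. The \emph{conjugate} of a clause is obtained by negating all its literals. Thus the NAE-solutions of an instance are the solutions of its closure under conjugation. The problems $k$-SAT and NAE-$k$-SAT ask for a solution and for an NAE-solution of a $k$-instance.

An instance is \emph{reduced} if none of its clauses contains another. We say that $G$ \emph{refines} $F$ if every clause of $F$ contains a clause of $G$, and every clause of $G$ is contained in a clause of $F$. Refinement is transitive, and every solution of $G$ is then a solution of $F$. A set $I$ of variables is \emph{independent} in $G$ if no clause of $G$ has two variables from $I$.

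The \emph{exponent} $e(P)$ of a problem $P$ is the infimum of all $c\ge0$ such that some randomized polynomial-time algorithm solves every solvable instance with probability $\Omega(2^{-cn})$. The time bound must hold on every run. We put $s_k=e(k\text{-SAT})$ and $\sigma_k=e(\text{NAE-}k\text{-SAT})$.

\begin{definition}\label{def:shrink}
A problem $P$ \emph{shrinks into} a problem $P'$ if for every $\varepsilon>0$ there are $\kappa>0$ and a randomized polynomial-time algorithm with the following properties.
\begin{enumerate}
\item On an instance $F$ of $P$, it either fails or outputs an instance $F'$ of $P'$ and a circuit that maps every answer to $F'$ to an answer to $F$.
\item For every solvable $F$ with sufficiently many variables $n$, there is an integer $m\ge\kappa n$ such that, with probability at least $2^{-\varepsilon m}$, the instance $F'$ is solvable and has $n-m$ variables.
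\end{enumerate}
\end{definition}

Throughout, $k$ is a constant and $\log$ has base two. We allow coins of rational bias. Fair coins simulate them in polynomial time while changing the probability of each run by a factor of at most $2$.

\section{Related Work and Generalizations}\label{related}

\subsection{Comparing Exponents}

Paturi and Pudl\'ak \cite{PP10} began the systematic study of polynomial-time algorithms with exponentially small success probability. LWH was proposed by Aggarwal \cite{Agg26} and, under the name Exponential Probability Hypothesis, by Kamath, Kumar and Manurangsi \cite{KKM26}.

The interleaving of $k$-SAT and NAE-$k$-SAT is standard; see \cite{JLNZ17} for a general theory of such orderings. Adding conjugates shows $\sigma_k\le s_k$. Adding one new variable $o$ to every clause shows $s_k\le\sigma_{k+1}$, because an NAE-solution can be complemented to make $o=0$. Hence
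\begin{equation}\label{eq:chain}
\sigma_k\le s_k\le\sigma_{k+1}.
\end{equation}

Impagliazzo and Paturi \cite{IP01} obtain strict inequalities by expressing some variables in terms of the others, at the cost of longer clauses. We follow this outline. In our setting it takes the following form.

\begin{lemma}\label{lem:strict}
If $P$ shrinks into $P'$ and $e(P')>0$, then $e(P)<e(P')$.
\end{lemma}

\begin{proof}
Let $s=e(P')$, and take $\kappa$ from Definition~\ref{def:shrink} for $\varepsilon=s/2$. For any $c>s$, run the reduction, then an algorithm for $P'$ with exponent $c$, then the circuit. The success probability is
\[
\Omega\big(2^{-\varepsilon m-c(n-m)}\big)\ge\Omega\big(2^{-cn+s\kappa n/2}\big).
\]
Since $\kappa$ does not depend on $c$, we get $e(P)\le s-s\kappa/2$.
\end{proof}

\subsection{Sparsification}

The Sparsification Lemma is due to Impagliazzo, Paturi and Zane \cite{IPZ01}. Calabro \cite{Cal09} showed that one of its branches can be sampled in polynomial time; see also \cite{Agg26}. We need a version that records refinement and follows a given solution. It is proved in Appendix~\ref{app} by their method.

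\begin{lemma}[\cite{IPZ01,Cal09}]\label{lem:ipz}
For every $k$ and $\varepsilon>0$ there are an integer $C(k,\varepsilon)\ge1$ and a randomized polynomial-time algorithm $\mathsf{Sparsify}_\varepsilon$ with the following properties. On a $k$-instance $F$ without the empty clause, it always outputs a reduced refinement of $F$ with at most $C(k,\varepsilon)n$ clauses, all nonempty. For every solution $\alpha$ of $F$, there is an instance $S_\varepsilon(F,\alpha)$ that is satisfied by $\alpha$ and is output with probability at least $2^{-\varepsilon n}$.
\end{lemma}

\section{Independent Variables at Small Cost}\label{sec:sep}

Fix a solution $\alpha$. As in \cite{PPZ99}, a clause is \emph{critical} for a variable $x$ if its only true literal under $\alpha$ is a literal of $x$. Let $\Crit(G,x)$ be the set of clauses of $G$ that are critical for $x$. Let $\pi(G,x)\in\mathbb{Z}_{\ge0}^k$ be the vector whose $i$-th coordinate counts the clauses of size $i$ in $\Crit(G,x)$. We order such vectors lexicographically.

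\begin{lemma}\label{lem:lex}
Let $G$ and $G'$ be reduced $k$-instances satisfied by $\alpha$, where $G'$ refines $G$. Then $\pi(G',x)\ge\pi(G,x)$ for every $x$, and equality implies $\Crit(G',x)=\Crit(G,x)$.
\end{lemma}

\begin{proof}
Suppose that the two families differ, and let $i$ be the smallest clause size at which they do. Let $D\in\Crit(G,x)$ have size $i$. It contains some $H\in G'$. Since $\alpha$ satisfies $H$, we have $H\in\Crit(G',x)$. If $|H|<i$, then $H\in G$ by the choice of $i$, which is impossible because $G$ is reduced. So $H=D$. Thus the clauses of size $i$ in $\Crit(G,x)$ form a proper subset of those in $\Crit(G',x)$, and $\pi(G',x)>\pi(G,x)$.
\end{proof}

A lexicographically nonincreasing sequence is eventually constant. We need one step at which most of many such sequences are constant. The next lemma is in the spirit of the strong regularity lemma \cite{AFKS00} and the finite convergence principle \cite{Tao08}.

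\begin{lemma}\label{lem:stable}
For every $k$, every $\rho>0$ and every sequence $C_1,C_2,\ldots\ge1$ there is an integer $J$ with the following property. Let $\pi_1\ge\dots\ge\pi_J$ be random vectors in $\mathbb{Z}_{\ge0}^k$ such that each coordinate of $\pi_j$ has expectation at most $C_j$. Then $\Pr[\pi_j\ne\pi_{j+1}]\le\rho$ for some $j<J$.
\end{lemma}

\begin{proof}
We prove the following by induction on $i=0,\dots,k$. For every $\rho>0$ and every function $f$ on the positive integers with $f(a)>a$, there is $J=J(i,\rho,f)$ such that every sequence as above has an index $a$ with $f(a)\le J$ and
\[
\Pr[\pi_a\text{ and }\pi_{f(a)}\text{ agree in the first $i$ coordinates}]\ge1-\rho .
\]
The lemma is the case $i=k$ and $f(a)=a+1$. For $i=0$, take $J=f(1)$.

For $i\ge1$, let $r(a)=\lceil 2C_a/\rho\rceil$, and let $f'(a)$ be the result of applying $f$ to $a$ exactly $r(a)$ times. Take $J=J(i-1,\rho/2,f')$. There is an index $a$ with $f'(a)\le J$ such that the event $\mathcal{E}$, that $\pi_a$ and $\pi_{f'(a)}$ agree in the first $i-1$ coordinates, has probability at least $1-\rho/2$.

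Put $a_0=a$ and $a_{t+1}=f(a_t)$. On $\mathcal{E}$, the first $i-1$ coordinates are constant between $a$ and $f'(a)$, so the $i$-th coordinate is nonincreasing there. The number of $t<r(a)$ for which it drops between $a_t$ and $a_{t+1}$ is then at most its value at $a$. Hence for some $t<r(a)$, the probability that $\mathcal{E}$ holds and this drop occurs is at most $C_a/r(a)\le\rho/2$. The index $a_t$ is as required.
\end{proof}

We now set the parameters. Given $\eta\in(0,1)$, choose a rational $\rho\in(0,1/2]$ with $8\rho\log(2/\rho)\le\eta/2$. Put $\varepsilon_1=1$, and for $j\ge1$ put
\[
C_j=C(k,\varepsilon_j),\qquad \delta_j=\frac{\rho}{k^2C_j},\qquad \varepsilon_{j+1}=\min\Big(\frac{\varepsilon_j}{2},\frac{\eta\delta_j}{4}\Big).
\]
Then
\begin{equation}\label{eq:tail}
\sum_{i>j}\varepsilon_i\le\eta\delta_j/2 .
\end{equation}
Let $J$ be given by Lemma~\ref{lem:stable} for $k$, $\rho$ and $(C_j)$. All these numbers depend only on $k$ and $\eta$.

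\begin{algo}[\textsf{Separate}]
The input is a $k$-instance $F$, a set $R$ of variables and an index $j<J$.
\begin{enumerate}
\item Apply $\mathsf{Sparsify}_{\varepsilon_i}$ for $i=J,J-1,\dots,j+1$ in turn, starting from $F$.
\item Put each variable of $R$ into $B$ independently with probability $\rho$. Let $I=R\setminus B$.
\item From every clause with at least two variables in $I$, delete all literals on $I$. Return the resulting instance $G$ and the set $I$.
\end{enumerate}
\end{algo}

On every run, $G$ refines $F$ and $I$ is independent in $G$. We call a run \emph{successful} if $\alpha$ satisfies $G$ and $|R\setminus I|\le\eta\delta_jn$.

\begin{theorem}[Result on Separate]\label{thm:sep}
For every $k$-instance $F$ with a solution $\alpha$ there is an index $j<J$ with the following property. Let $R$ contain each variable independently with probability $\delta_j$. With probability at least $1/2$ over $R$, the run of $\mathsf{Separate}(F,R,j)$ is successful with probability at least $2^{-\eta\delta_jn}$.
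\end{theorem}

\begin{proof}
Put $G_{J+1}=F$ and $G_i=S_{\varepsilon_i}(G_{i+1},\alpha)$ for $i=J,\dots,1$. For a uniformly random variable $x$, let $\pi_i=\pi(G_i,x)$. Lemma~\ref{lem:lex} gives $\pi_1\ge\dots\ge\pi_J$. A clause is critical for at most one variable, so each coordinate of $\pi_i$ has expectation at most $|G_i|/n\le C_i$. By Lemmas~\ref{lem:stable} and~\ref{lem:lex}, there is $j<J$ such that
\begin{equation}\label{eq:stable}
\Crit(G_j,x)=\Crit(G_{j+1},x)
\end{equation}
for all but at most $\rho n$ variables $x$. Write $\delta=\delta_j$. The algorithm aims at $G_{j+1}$; the sparser instance $G_j$ appears only in the analysis.

Let $B^*$ consist of the variables of $R$ that violate (\ref{eq:stable}) or share a clause of $G_j$ with another variable of $R$. Then
\[
\E|B^*|\le\rho\delta n+k^2\delta^2C_jn=2\rho\delta n .
\]
By Markov's inequality, with probability at least $1/2$ we have both $|B^*|\le8\rho\delta n\le\eta\delta n$ and $|R|\le4\delta n$. Fix such an $R$.

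By (\ref{eq:tail}), step 1 produces $G_{j+1}$ with probability at least $2^{-\eta\delta n/2}$. Since $1-\rho\ge2^{-2\rho}$, step 2 independently produces $B=B^*$ with probability at least
\[
\rho^{8\rho\delta n}(1-\rho)^{4\delta n}\ge2^{-8\rho\log(2/\rho)\delta n}\ge2^{-\eta\delta n/2}.
\]

Suppose that both events occur. Let $D\in G_{j+1}$ have at least two variables in $I$. It remains to show that $D$ has a true literal outside $I$. The clause $D$ contains some $H\in G_j$. By the definition of $B^*$, the clause $H$ has at most one variable in $I$. So $H$ is a proper subset of $D$, and $H\notin G_{j+1}$ because $G_{j+1}$ is reduced. Now $\alpha$ satisfies $H$. If $H$ had no true literal outside $I$, it would be critical for some $x\in I$, and (\ref{eq:stable}) would give $H\in G_{j+1}$. Therefore $H$, and hence $D$, has a true literal outside $I$.
\end{proof}

\section{Shrinking Reductions}\label{sec:shrink}

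We give two ways to remove independent variables. Neither uses any hypothesis.

\subsection{Algorithm Eliminate}

The algorithm \textsf{Eliminate} runs \textsf{Separate} and then applies Davis--Putnam elimination \cite{DP60}. To eliminate $x$, we replace the clauses $\{x\}\cup D$ and $\{\bar x\}\cup D'$ by all resolvents $D\cup D'$ that contain no complementary pair. Every solution of the old instance satisfies the resolvents. Conversely, an assignment that satisfies the resolvents satisfies all the sets $D$ or all the sets $D'$, so it extends to $x$.

\begin{theorem}[Result on Eliminate]\label{thm:elim}
For every $k\ge3$, $k$-SAT shrinks into $(2k-2)$-SAT, and NAE-$k$-SAT shrinks into NAE-$(2k-2)$-SAT.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Set $\eta=\varepsilon/16$. Choose $j<J$ uniformly, choose $R$ as in Theorem~\ref{thm:sep}, and let $(G,I)=\mathsf{Separate}(F,R,j)$. Put $m=\lfloor\delta_jn/4\rfloor$, and fail if $|I|\le m$.

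Fix a solution $\alpha$, and let $j$ be the index from Theorem~\ref{thm:sep}. For large $n$, with probability at least $1/4$ the set $R$ satisfies both the conclusion of that theorem and $|R|\ge3\delta_jn/4$. A successful run then has $|I|\ge\delta_jn/2>m$. For large $n$, all of this happens with probability at least
\[
\frac{2^{-\eta\delta_jn}}{4J}\ge\frac{2^{-\varepsilon m/2}}{4J}\ge2^{-\varepsilon m}.
\]

For $k$-SAT, eliminate $m$ variables of $I$ from $G$. As $I$ is independent, no resolvent has a variable in $I$. So the result has width at most $2k-2$. It is satisfied by $\alpha$ after a successful run, and its solutions extend to solutions of $G$ and thus of $F$.

For NAE-$k$-SAT, let $F$ be the closure of the input under conjugation, and eliminate $m+1$ variables of $I$. Then introduce one new variable $o$ and add it to every clause of size less than $2k-2$. The result $F'$ has $n-m$ variables. An NAE-solution of $F'$ can be complemented to make $o=0$, and then it extends to a solution of $F$.

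After a successful run, $\alpha$ with $o=0$ is an NAE-solution of $F'$. Indeed, every clause has a true literal, and $o$ is a false literal wherever it occurs. A clause without $o$ has size $2k-2>k$, so it is a resolvent of two clauses of $G$ of size exactly $k$. Since $G$ refines $F$, both are clauses of $F$. The complement of $\alpha$ satisfies $F$ and hence satisfies this resolvent. So the resolvent has a false literal under $\alpha$.
\end{proof}

\subsection{Algorithm Encode}

Fix $k\ge3$, and put
\[
a=\big\lceil\sqrt{k/2}\,\big\rceil+1,\qquad w(k)=k-1+2a<k+\sqrt{2k}+3 .
\]
We will replace independent variables by functions that have CNFs of width at most $2a$, and whose negations do too. This gives clauses of size at most $w(k)$.

The construction is a form of locally decodable compression (compare \cite{Pat08}), analyzed by random coding. It borrows the parity chain of \cite{Bab87,BL87}. Its use of occupied variables as workspace resembles catalytic computation \cite{BCKLS14}.

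We begin with a narrow randomized function whose bias detects a wide conjunction.

\begin{lemma}\label{lem:pred}
For $1\le d\le k$ there are an integer $L$, a number $\tau\in(0,\frac1{4k}]$ and a function $g:\{0,1\}^{d-1}\times\{0,1\}^L\to\{0,1\}$ such that $g$ and $\neg g$ have CNFs of width at most $2a$ and, for uniform $v$,
\[
\Pr_v[g(y,v)=1]=
\begin{cases}
(1+\tau)/2 & \text{if all bits of $y$ are $1$,}\\
1/2 & \text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $h=a(2a-2)-(d-1)$. Since $a(2a-2)\ge k+\sqrt{2k}$, we have $h\ge\sqrt{2k}+1$. The string $v$ consists of $h$ padding bits and bits $b_0,b_1,\dots,b_a$. Split the bits of $y$ and the padding bits into $a$ blocks of size $2a-2$, and let $Y_i$ be the conjunction of block $i$. Define
\[
g=\begin{cases}
b_0 & \text{if } b_iY_i=1 \text{ for some } i\ge1,\\
1\oplus b_1\oplus\dots\oplus b_a & \text{otherwise.}
\end{cases}
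\]
In the first case, the value of $g$ is forced by $b_0$, $b_i$ and block $i$. In the second, it is forced by $b_1,\dots,b_a$ and one zero from each block with $b_i=1$. So every input has a certificate of at most $2a$ bits, which gives the two CNFs.

The first case contributes nothing to the average of $2g-1$ over $b_0$. Hence
\[
\E_b[2g-1]=\prod_{i=1}^a\E_{b_i}\big[(-1)^{b_i}(1-b_iY_i)\big]=2^{-a}\prod_{i=1}^aY_i .
\]
Averaging over the padding bits proves the formula with $\tau=2^{-a-h}$. Finally, $a+h\ge\sqrt{2k}+2\ge\log k+2$.
\end{proof}

The width $\Theta(\sqrt k)$ cannot be improved in this lemma. A function with certificates of size $c$ has degree at most $c^2$ \cite{BdW02}, whereas the average of $g$ over $v$ has degree $d-1$.

Next we show that disjoint satisfied clauses always offer something to predict. Consider $N$ clauses of size $d$ on pairwise disjoint sets of variables, each with its literals in a fixed order. A \emph{rule} is a position $t\in\{1,\dots,d\}$ together with a pattern $p\in\{0,1\}^d$ such that $p_t=1$. A rule determines the following objects.
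\begin{itemize}
\item $U$ is the set of the $N$ variables in position $t$.
\item For $x\in U$, $\ell_x$ is the literal of $x$ in its clause.
\item $y_x$ is the list of the other $d-1$ literals of that clause, with the literal in position $i$ negated if $p_i=0$. It uses no variable of $U$.
\end{itemize}
Given a solution $\alpha$, put $\chi_x=0$ if some literal of $y_x$ is false. Otherwise put $\chi_x=1$ if $\ell_x$ is true and $\chi_x=-1$ if it is false. Let $\varphi_x=\log(1+\tau\chi_x)\in[-1,1]$. By Lemma~\ref{lem:pred},
\begin{equation}\label{eq:pred}
\Pr_v\big[g(\alpha(y_x),v)=\alpha(\ell_x)\big]=2^{\varphi_x-1}.
\end{equation}

\begin{lemma}\label{lem:rule}
Let $\lambda=\tau/(k2^{k+1})$. For every solution $\alpha$, some rule has $\sum_{x\in U}\varphi_x\ge\lambda N$.
\end{lemma}

\begin{proof}
Let $\mu(p)$ be the fraction of the $N$ clauses whose literals take the values $p$. Let $\mu^*\ge2^{-k}$ be the maximum of $\mu$. Since $\alpha$ is a solution, $\mu(0^d)=0$. Walk from a maximizer to $0^d$, changing one $1$ to $0$ at a time. Some step, from $p$ to $p'$ in a position $t$, has $\mu(p)-\mu(p')\ge\mu^*/k$. For the rule $(t,p)$, the inequality $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, gives
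\[
\frac1N\sum_{x\in U}\ln(1+\tau\chi_x)\ge\tau\big(\mu(p)-\mu(p')\big)-2\tau^2\mu^*\ge\frac{\tau\mu^*}{2k}\ge\lambda .
\]
Passing to base two only increases this positive quantity.
\end{proof}

Given $\varepsilon,\gamma\in(0,1)$, choose an integer $T\ge2$ such that
\begin{equation}\label{eq:T}
\log\big(1+2^{1-\lambda T/4}\big)+(T+2)e^{-\lambda^2T/32}\le\varepsilon/4 .
\end{equation}
Then put
\[
Q=T+TL(T-1),\qquad \eta=\min\Big(\frac{\gamma\lambda}{8},\frac{\varepsilon\gamma}{16Q}\Big),
\]
and use \textsf{Separate} with this $\eta$.

\begin{algo}[\textsf{Encode}]
The input is a $k$-instance $F$ and $N\ge\gamma n$ variable-disjoint clauses of $F$ of size $d$.
\begin{enumerate}
\item Choose a rule and an index $j<J$ uniformly. Put each variable into $R$ independently with probability $\delta_j$, and let $(G,I)=\mathsf{Separate}(F,R,j)$.
\item Let $m=\lfloor\delta_j\gamma n/(2Q)\rfloor$, and fail if $|I\cap U|<mQ$. Order $I\cap U$ uniformly at random, and cut its first $mQ$ variables into $m$ groups of size $Q$. In each group, the first $T$ variables are the \emph{targets}. Name the others $c_{i,r}$, for $1\le i\le TL$ and $1\le r\le T-1$.
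\item For each group, introduce new variables $u_r$ and $z_{i,r}$, with $i$ and $r$ in the same ranges. Independently choose a uniform matrix $A\in\mathbb{F}_2^{TL\times(T-1)}$ and a uniform vector $\xi\in\mathbb{F}_2^{TL}$. With $z_{i,0}=0$, substitute
\begin{equation}\label{eq:carry}
c_{i,r}:=z_{i,r}\oplus z_{i,r-1}\oplus A_{i,r}u_r .
\end{equation}
Let $v_i$ be the literal $z_{i,T-1}\oplus\xi_i$. Cut $v$ into $T$ strings $v^{(x)}$ of length $L$, one for each target $x$, and substitute
\begin{equation}\label{eq:target}
\ell_x:=g\big(y_x,v^{(x)}\big).
\end{equation}
\item In $G$, replace each literal on a substituted variable by its CNF and distribute. Return the resulting instance $F'$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:enc}
Unless \textsf{Encode} fails, $F'$ is a $w(k)$-instance on $n-m$ variables, and (\ref{eq:carry}) and (\ref{eq:target}) turn its solutions into solutions of $F$. If $F$ is satisfiable and $n$ is large, then for some $j<J$ and the corresponding $m$, the algorithm returns a satisfiable instance on $n-m$ variables with probability at least $2^{-\varepsilon m}$.
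\end{lemma}

\begin{proof}
Each group loses $Q$ variables and gains $(T-1)+TL(T-1)=Q-1$. No substituted variable appears on the right side of (\ref{eq:carry}) or (\ref{eq:target}). These right sides and their negations have CNFs of width at most $\max(3,2a)=2a$. A clause of $G$ has at most one substituted variable, so $F'$ has width at most $k-1+2a$. A solution of $F'$ gives a solution of $G$, and hence of $F$. This proves the first statement.

For the second, fix a solution $\alpha$. With probability at least $1/(Jk2^k)$, step 1 chooses the rule from Lemma~\ref{lem:rule} and the index $j$ from Theorem~\ref{thm:sep}. Assume this, and write $\delta=\delta_j$.

\emph{The advantage survives in $I\cap U$.} By Chebyshev's inequality, with probability $1-o(1)$ we have
\[
\tfrac34\delta N\le|R\cap U|\le\tfrac54\delta N
\qquad\text{and}\qquad
\sum_{x\in R\cap U}\varphi_x\ge\tfrac34\lambda\delta N .
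\]
So with probability at least $\frac14\,2^{-\eta\delta n}$, these bounds hold and \textsf{Separate} is successful. Condition on such an outcome. Then $|R\setminus I|\le\eta\delta n\le\lambda\delta N/8$. It follows that $|I\cap U|\ge\delta N/2\ge mQ$, and that the average of $\varphi_x$ over $I\cap U$ is at least
\[
\frac{(5/8)\lambda\delta N}{(5/4)\delta N}=\frac\lambda2 .
\]

\emph{Encoding one group.} Give the unsubstituted variables their values under $\alpha$. Call a group \emph{encodable} if some values of its new variables make (\ref{eq:carry}) and (\ref{eq:target}) reproduce $\alpha$ on the group. If all groups are encodable, then $F'$ is satisfiable.

Fix a group, and let $\Phi$ be the sum of $\varphi_x$ over its targets. For each $u\in\mathbb{F}_2^{T-1}$, exactly one choice of $z$ makes (\ref{eq:carry}) reproduce all the values $\alpha(c_{i,r})$. Summing (\ref{eq:carry}) over $r$ shows that for this choice
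\[
v=Au\oplus\xi\oplus\zeta,\qquad\text{where }\zeta_i=\bigoplus_r\alpha(c_{i,r}).
\]
The vector $\zeta$ does not depend on $A$, $\xi$ or $u$. So, over the choice of $A$ and $\xi$, the vectors $v$ for different $u$ are uniform and pairwise independent.

Let $X$ be the number of $u$ for which (\ref{eq:target}) is correct at every target. By (\ref{eq:pred}),
\[
\E X=2^{T-1}\cdot2^{\Phi-T}=2^{\Phi-1}.
\]
Pairwise independence gives $\E X^2\le\E X+(\E X)^2$. Hence the group is encodable with probability
\[
\Pr[X>0]\ge\frac{(\E X)^2}{\E X^2}\ge\frac1{1+2^{1-\Phi}} .
\]

\emph{Encoding all groups.} Given the grouping, the groups are encodable independently. The targets of any one group form a uniformly random $T$-subset of $I\cap U$. Hoeffding's inequality for sampling without replacement \cite{Hoe63} gives $\Pr[\Phi<\lambda T/4]\le e^{-\lambda^2T/32}$. Also $\Phi\ge-T$ always. By (\ref{eq:T}), we get $\E\log(1+2^{1-\Phi})\le\varepsilon/4$. By Jensen's inequality, all groups are encodable with probability at least
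\[
\E\prod_{\text{groups}}\frac1{1+2^{1-\Phi}}\ge2^{-\varepsilon m/4}.
\]

For large $n$ we have $m\ge\delta\gamma n/(4Q)$, so $\eta\delta n\le\varepsilon m/4$. The overall probability is therefore at least $2^{-\varepsilon m/2}/(4Jk2^k)\ge2^{-\varepsilon m}$.
\end{proof}

\begin{theorem}[Result on Encode]\label{thm:enc}
For every $k\ge3$, $k$-SAT shrinks into $w(k)$-SAT, where $w(k)=k+2\lceil\sqrt{k/2}\,\rceil+1$.
\end{theorem}

\begin{proof}
We show by induction on $d=0,\dots,k$ that $d$-SAT shrinks into $w(k)$-SAT. A satisfiable $0$-instance has no clauses, so all its variables can be removed.

Let $d\ge1$ and $\varepsilon\in(0,1)$. Let $\kappa'\le1$ be the constant for width $d-1$ and loss $\varepsilon/2$, and choose a rational $\gamma\in(0,\varepsilon\kappa'/(2k)]$. Greedily find a maximal family of variable-disjoint clauses of size $d$.

If the family has at least $\gamma n$ clauses, run \textsf{Encode}. Lemma~\ref{lem:enc} applies, and $m\ge\min_{j<J}\delta_j\gamma n/(4Q)$ for large $n$.

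Otherwise, guess the values of the at most $k\gamma n$ variables in the family and simplify. Keep these variables declared but unused; the output circuit restores the guessed values. By maximality, the result is a $(d-1)$-instance on $n$ variables. If the input is satisfiable, so is the result with probability at least $2^{-k\gamma n}\ge2^{-\varepsilon\kappa'n/2}$. To be precise, we fix one solution and count only the guess that agrees with it. The reduction for width $d-1$ then succeeds, for some $m\ge\kappa'n$, with probability at least $2^{-\varepsilon m/2}$. The product of the two probabilities is at least $2^{-\varepsilon m}$.
\end{proof}

\subsection{The Hierarchy}

\begin{theorem}[Result on Exponents]\label{thm:main}
Assume LWH, that is, $s_3>0$. Then the following hold for every $k\ge3$.
\begin{enumerate}
\item $s_k<s_{2k-2}$ and $\sigma_k<\sigma_{2k-2}$. In particular, $s_3<s_4$ and $\sigma_3<\sigma_4$.
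\item $s_k<s_{k'}$ and $\sigma_k<\sigma_{k'+1}$ for every $k'\ge k+2\lceil\sqrt{k/2}\,\rceil+1$.
\item $\sigma_k<s_{k'}$ for every $k'\ge k+\sqrt{2k}+3$, and $s_{k''}<\sigma_k$ for every $k''$ with $3\le k''\le k-\sqrt{2k}-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
By LWH and (\ref{eq:chain}), $s_i$ and $\sigma_i$ are positive for all $i\ge4$. Part 1 follows from Theorem~\ref{thm:elim} and Lemma~\ref{lem:strict}. Theorem~\ref{thm:enc}, Lemma~\ref{lem:strict} and (\ref{eq:chain}) give
\[
\sigma_k\le s_k<s_{w(k)}\le\sigma_{w(k)+1}.
\]
This proves part 2 and the first half of part 3. For the second half, note that $w(k'')<k''+\sqrt{2k}+3\le k-1$. Hence $s_{k''}<s_{k-1}\le\sigma_k$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:ipz}}\label{app}

We use the sunflower branching of \cite{IPZ01}, inserting one clause at a time. For an integer $r\ge2$, put $\beta_0=0$ and $\theta_0=1$, and for $p\ge1$ put
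\[
\beta_p=\beta_{p-1}+\theta_{p-1}(2+\beta_{p-1}),\qquad\theta_p=r\beta_p\theta_{p-1}.
\]
Since $\beta_k$ is a polynomial in $r$, we can fix $r$ so that $(k\log(r\beta_k)+2)/r\le\varepsilon$. Let $q=1/(r\beta_k)$.

The algorithm starts with $G=\emptyset$, calls $\mathsf{Insert}(D)$ for each $D\in F$, and returns $G$.

\begin{algo}[$\mathsf{Insert}(D)$]\leavevmode
\begin{enumerate}
\item If $D$ contains a clause of $G$, return.
\item Remove all supersets of $D$ from $G$, and add $D$.
\item Look for a nonempty $H\subsetneq D$ that lies in $\theta_p$ clauses of $G$ of size $|D|$, where $p=|D|-|H|$. If there is none, return. Otherwise take the first such $H$ in a fixed order. Its \emph{petals} are these $\theta_p$ clauses with $H$ removed.
\item With probability $1-q$, call $\mathsf{Insert}(H)$. With probability $q$, make a \emph{petal step}: call $\mathsf{Insert}$ on each petal.
\end{enumerate}
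\end{algo}

The instance $G$ is always reduced, and its clauses are nonempty subsets of clauses of $F$. Once $\mathsf{Insert}(D)$ has returned, $G$ contains a subset of $D$ forever. So the output refines $F$.

\paragraph{An invariant.} At all times, a nonempty set $H$ lies in at most $\theta_p$ clauses of $G$ of size $|H|+p$. This is trivial for $p=0$. For $p\ge1$, we claim that the count is strictly below $\theta_p$ just before any clause of that size is added. Adding $D$ raises only the counts of subsets of $D$, each by one. If one of them reaches its threshold, step 4 calls $\mathsf{Insert}$ on a proper subset of $D$. Then $D$ is removed before the call $\mathsf{Insert}(D)$ ends, and only smaller clauses are added in the meantime. The claim follows by induction.

\paragraph{The number of additions.} Let $N_p$ count the executions of step 2 with $|D|\le p$. By the invariant, at most $2n\theta_{p-1}$ clauses of size $p$ are present at any time. Each addition of a smaller clause removes at most $\theta_{p-1}$ clauses of size $p$, and they are removed in no other way. Hence
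\[
N_p\le N_{p-1}+\theta_{p-1}(2n+N_{p-1}),
\]
and so $N_p\le\beta_pn$. Thus every run takes polynomial time and returns at most $C(k,\varepsilon)n$ clauses, where $C(k,\varepsilon)=\beta_k$.

\paragraph{The number of petal steps.} Consider a petal step with petals of size $p$. Before it, no petal contains a clause of $G$, because $G$ is reduced. After it, every petal contains a clause added during the step. A nonempty set $X$ lies in at most $\theta_{p-1}$ petals, by the invariant applied to $H\cup X$ at the start of the step. So the step adds at least $\theta_p/\theta_{p-1}=r\beta_p$ clauses of size at most $p$. Petal steps nested inside it have smaller petals. Hence there are at most $n/r$ petal steps for each $p$, and at most $kn/r$ in total.

\paragraph{Following a solution.} Given a solution $\alpha$, consider the run that makes a petal step exactly when $\alpha$ falsifies $H$. By induction, $\alpha$ satisfies every clause inserted in this run. Let $S_\varepsilon(F,\alpha)$ be its output. The run tosses at most $\beta_kn$ coins, so its probability is at least
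\[
q^{kn/r}(1-q)^{\beta_kn}\ge2^{-(k\log(r\beta_k)+2)n/r}\ge2^{-\varepsilon n}.
\]
This proves the lemma. \qed

\end{document}
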